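# A modified Fletcher–Reeves method with optimal iteration complexity on convex functions with Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a two-term conjugate gradient method that generates sufficient descent directions and evaluates one gradient per iteration. Its line search is of Armijo–Goldstein type and uses only function values. When the Fletcher–Reeves direction begins to jam, the method deliberately steps beyond the minimizer along the line. For convex functions with a bounded level set and a Lipschitz continuous Hessian, we prove the global rate $O(1/k^2)$. If the function also grows quadratically, with condition number $\kappa$, then accuracy $\varepsilon$ is reached in $O(\sqrt{\kappa}\log(1/\varepsilon))$ iterations plus a term independent of $\varepsilon$. These orders are optimal, and no constant of the problem has to be known. The same method is the linear conjugate gradient method on strictly convex quadratics. On nonconvex functions with a bounded level set and a Lipschitz gradient it satisfies $\liminf\|g_k\|=0$, and it converges R-superlinearly whenever it converges to a point where the Hessian is continuous and positive definite.

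**Mathematics Subject Classification** 90C30 · 90C25 · 65K05

## 1 Introduction

We study the unconstrained problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ has a continuous gradient $g$. Write $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, and let $\|\cdot\|$ be the Euclidean norm. A two-term conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}, \tag{1.2}$$

with $d_k=-g_k$ at $k=0$ and at restarts. The Fletcher–Reeves (FR) method [5] takes $\theta_k=1$ and $\beta_k=\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$. Its global convergence is due to Zoutendijk [25] for exact line search and to Al-Baali [1] for strong Wolfe line search.

Zhang, Zhou and Li [24] kept $\beta_k^{FR}$ and chose $\theta_k=d_{k-1}^Ty_{k-1}/\|g_{k-1}\|^2$. Their modified FR (MFR) method satisfies

$$g_k^Td_k=-\|g_k\|^2 \tag{1.3}$$

for any steplengths, and an Armijo-type search suffices for $\liminf\|g_k\|=0$. This leaves open whether such a method can also keep the speed of the linear conjugate gradient method [10] on nonquadratic functions. The benchmark is the rate $O(1/k^2)$ on convex functions and the complexity $O(\sqrt\kappa\log(1/\varepsilon))$ on strongly convex ones, both attained by Nesterov's methods [18].

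Most of what is known about (1.2) is negative. Powell [21] showed that the FR method can jam: once $d_k$ is almost orthogonal to $g_k$, the steps can remain very short. Worst-case examples for the classical formulas are given in [17, 4]. Kuruzov, Dorofeev and Gasnikov [14] showed that exact minimization over the plane spanned by $g_k$ and $d_{k-1}$ is not uniformly accelerated, even on $C^\infty$ functions. The heavy-ball method, which also has the form (1.2), misses Nesterov's rate with constant parameters [7] and with predetermined schedules [15]. With randomized schedules it reaches $O(k^{-3/2})$ on smooth convex functions [9].

On the positive side, restarted conjugate gradient methods converge superlinearly near a solution [3], and some have global bounds of steepest descent type [2, 20]. Optimal global rates have been obtained by leaving the form (1.2). The methods in [17, 12, 14, 22] work over larger subspaces, and Karimi and Vavasis [13] switch to Nesterov's iteration when progress is insufficient. Optimal bounds under unknown growth conditions are available for bundle-level methods [11].

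In this paper we show that the form (1.2), the identity (1.3) and monotone descent are compatible with the optimal rate when the Hessian is Lipschitz continuous. We give the MFR direction a variable weight and tie the line search to that weight. Suppose that $f$ is convex, and that its gradient and Hessian have Lipschitz constants $L$ and $M$ on a bounded initial level set. We prove that

$$f(x_k)-f^*\le C\,\frac{LR^2+MR^3}{k^2}, \tag{1.4}$$

where $R$ is the largest distance from a point of that set to the solution set. The constant $C$ depends only on a fixed parameter of the method. The first term has the worst-case order of linear conjugate gradients, and the second has the order of the cubically regularized Newton method [19]. Without any change, the method adapts to quadratic and Hölderian growth. It also retains finite termination on quadratics, global convergence on nonconvex functions and local superlinear convergence. To our knowledge, no earlier descent method of the form (1.2) is known to satisfy (1.4). We do not claim acceleration under a Lipschitz gradient alone.

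Section 2 describes the method, and Sect. 3 proves global convergence. Section 4 contains the complexity bounds, and Sect. 5 treats superlinear convergence. The paper is theoretical and reports no numerical experiments.

## 2 Algorithm

We work with scaled directions and steplengths,

$$p_k=\frac{m_kd_k}{\|g_k\|^2},\qquad x_{k+1}=x_k+t_kp_k,$$

where $m_k\ge1$ is a weight. Put $b_k=g_k^Tp_{k-1}$ and

$$p_k=p_{k-1}-c_kg_k,\qquad c_k=\frac{m_k+b_k}{\|g_k\|^2}. \tag{2.1}$$

Then $g_k^Tp_k=-m_k$, which is (1.3). In the original variables,

$$d_k=-\Big(1+\frac{b_k}{m_k}\Big)g_k+\frac{m_{k-1}}{m_k}\,\beta_k^{FR}d_{k-1}.$$

For constant weights this is the MFR direction. Squaring (2.1) gives

$$\|p_k\|^2-\|p_{k-1}\|^2=\frac{m_k^2-b_k^2}{\|g_k\|^2}=c_k(m_k-b_k). \tag{2.2}$$

For $m_k\equiv1$, identity (2.2) appears in the proof of [24, Theorem 3.3], where the term $-b_k^2$ is discarded. Our method is built on that term. If the previous step passes the line minimizer so far that $b_k$ is close to $m_k$, then $g_k$ can receive a large coefficient with little growth of $\|p_k\|$. Geometrically, $p_k$ is then almost the reflection of $p_{k-1}$ in the level surface. We choose

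$$m_k=\max\{1,\,-b_k,\,b_k+\sigma_k\},\qquad
\sigma_k=\begin{cases}1,&\text{if }\|y_{k-1}\|\ge\frac12\|g_k\|,\\ 4,&\text{otherwise.}\end{cases} \tag{2.3}$$

The second case signals jamming, much as Powell's restart test [21] does. Here the response is to raise the weight.

Clearly $c_k\ge0$ and $m_k-b_k\ge1$. If $c_k>0$, then either $m_k=1>-b_k$ or $m_k=b_k+\sigma_k$, so $m_k-b_k\le4$. Hence

$$c_k\le\|p_k\|^2-\|p_{k-1}\|^2\le4c_k. \tag{2.4}$$

For the line search, let $\varphi(t)=f(x_k+tp_k)-f(x_k)$, so that $\varphi'(0)=-m_k$. We use the condition

$$-\tfrac34t\le\varphi(t)\le-\tfrac14t. \tag{2.5}$$

This is Goldstein's condition [6] with constants $1/(4m_k)$ and $3/(4m_k)$.

**Line search**

(a) Find $\hat t>0$ satisfying (2.5). To do so, start from $m_k/\|p_k\|^2$, double or halve until a solution is found or bracketed, and then bisect.

(b) Compute $\tilde t=(m_k-\frac12)\hat t^{\,2}/(m_k\hat t+\varphi(\hat t))$. Let $\bar t=\tilde t$ if $\tilde t$ satisfies (2.5), and $\bar t=\hat t$ otherwise.

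(c) If
$$\frac{\varphi(\bar t)-\varphi(\bar t-\bar t/m_k)}{\bar t/m_k}\ge m_k-3, \tag{2.6}$$
let $t_k=\bar t$ and call the step *regular*. Otherwise call it *irregular*, and let $t_k$ be whichever of $\bar t$ and $\bar t/2$ gives the smaller value of $\varphi$.

If $f$ is bounded below, part (a) terminates. Indeed, $-\varphi(t)/t$ is continuous, tends to $m_k\ge1$ as $t\to0$, and is less than $1/4$ for large $t$. Part (b) is a quadratic interpolation, and $\frac23\hat t\le\tilde t\le2\hat t$. If $\varphi$ is a strictly convex quadratic, then $\varphi(\tilde t)=-\tilde t/2$, and $\tilde t$ is $2-1/m_k$ times the exact steplength. In all cases,

$$f(x_k)-f(x_{k+1})\ge\bar t/4\ge t_k/4. \tag{2.7}$$

**Algorithm 1** (Weighted MFR method)

**Step 0** Choose $\tau>1$ and $x_0$ with $g_0\ne0$. Set $m_0=1$, $p_0=-g_0/\|g_0\|^2$, $T=\tau/\|g_0\|$ and $k=r=k_0=0$.

**Step 1** Compute $t_k$ by the line search. Set $x_{k+1}=x_k+t_kp_k$ and $k:=k+1$. Stop if $g_k=0$.

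**Step 2** Compute $m_k$, $c_k$ and $p_k$ by (2.3) and (2.1). If $\|p_k\|\le T$, go to Step 1.

**Step 3** Check the conditions
$$k-k_0<n,\qquad \|p_k\|\le T+\frac1{\|g_k\|}, \tag{2.8}$$
$$\sum_{i=r+1}^kc_i\,g_i^T(x_i-x_r)\le\frac{f(x_r)-f(x_k)}{2\tau^2}\sum_{i=r+1}^kc_i. \tag{2.9}$$
If any of them fails, restart: set $m_k:=1$, $p_k:=-g_k/\|g_k\|^2$ and $k_0:=k$.

**Step 4** Set $T:=\tau(T+1/\|g_k\|)$ and $r:=k$. Go to Step 1.

The sums in (2.9) are accumulated as scalars, so the storage is $O(n)$. The threshold on $\|p_k\|$ is related to Wolfe's rule [23] of restarting when an averaged gradient is small. Condition (2.9) is a progress test of the kind used in [12].

Let $r_0=0<r_1<\cdots$ and $T_0<T_1<\cdots$ be the successive values of $r$ and $T$. *Stage $j$* consists of the indices $r_j\le k<r_{j+1}$. We call it *fresh* if $j=0$ or if a restart was made at $r_j$. By construction,

$$\|p_k\|\le T_j\ \text{ in stage } j,\qquad \|p_{r_j}\|\le\frac{T_j}{\tau},\qquad T_j\ge\frac{\tau}{\|g_{r_j}\|},\qquad T_{j+1}\ge\tau T_j. \tag{2.10}$$

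**Proposition 2.1** *If $f$ is a strictly convex quadratic, Algorithm 1 generates the linear conjugate gradient iterates and never restarts.*

*Proof* The linear method stops after at most $n$ steps, and each of its gradients is orthogonal to all earlier gradients and directions [10]. Suppose the two methods agree up to $x_{k-1}$ and $p_{k-1}$, with $m_{k-1}=1$. Then $\bar t=\tilde t$ is the exact steplength and (2.6) holds, so they also agree at $x_k$.

If $g_k\ne0$, orthogonality gives $b_k=0$ and $\|y_{k-1}\|\ge\|g_k\|$. Thus $m_k=1$, and $d_k$ is the FR direction. Moreover $k<n$, and (2.2) gives $\|p_k\|<\|p_{k-1}\|+1/\|g_k\|$. The left side of (2.9) is zero and its right side is positive. Hence there is no restart. ∎

## 3 Global convergence

We use the hypothesis of [24] throughout the rest of the paper.

**Assumption A** The level set $\Omega=\{x: f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous with constant $L$ on a neighborhood of $\Omega$.

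Let $f^*=\min f$ and $\Delta_k=f(x_k)-f^*$. We suppose that $g_k\neq0$ for all $k$. If the algorithm stops, the estimates below hold up to that point.

**Lemma 3.1** *We have*
$$\|g_k\|^2\le2L\Delta_k, \tag{3.1}$$
*and every $t>0$ satisfying (2.5) obeys*
$$t\ge\frac{m_k}{2L\|p_k\|^2}. \tag{3.2}$$

*Proof* Let $p$ be any vector with $g_k^Tp=-m<0$. Let $[0,s]$ be the largest interval on which $x_k+tp\in\Omega$. On this interval,
$$f(x_k+tp)-f(x_k)\le-mt+\tfrac12L\|p\|^2t^2.$$
Since $f(x_k+sp)=f(x_0)\ge f(x_k)$, we get $s\ge2m/(L\|p\|^2)$. The choice $p=-g_k$, $t=1/L$ now gives (3.1).

Take $p=p_k$, and let $t$ satisfy (2.5). If $t>s$, then (3.2) is clear. Otherwise $\frac12L\|p_k\|^2t\ge m_k-\frac34\ge m_k/4$. ∎

**Theorem 3.2** *Every stage is finite, there are infinitely many restarts, and $g_k\to0$ along the restart indices. In particular, $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof* By (2.7) and (3.2), $\sum_k\|p_k\|^{-2}\le8L\Delta_0$. Hence $\|p_k\|\to\infty$, and every stage ends. The first condition in (2.8) then forces infinitely many restarts. At a restart, $\|g_k\|=1/\|p_k\|$. ∎

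## 4 Complexity for convex functions

In this section we add the following hypothesis.

**Assumption B** The function $f$ is convex and twice continuously differentiable. For some $\nu\in[0,1]$ and $M\ge0$,
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu,\quad\forall x,y\in\Omega. \tag{4.1}$$

The main case is $\nu=1$. On $\Omega$ we have $0\preceq\nabla^2f\preceq LI$, so (4.1) always holds with $\nu=0$ and $M=L$.

Let $X^*$ be the solution set. We fix $D>0$ and $\omega\in[0,\frac12]$ such that

$$\operatorname{dist}(x,X^*)\le R\big(f(x)-f^*\big)\quad\forall x\in\Omega,\qquad\text{where } R(e)=De^\omega. \tag{4.2}$$

This is no restriction, since $\omega=0$ is always possible. The algorithm uses none of $L,M,\nu,D,\omega$.

We first bound the length of a stage in terms of $T_j$, and then bound $T_j$ in terms of the current error. The first lemma shows that an irregular step, which may lose the accumulated weight, decreases $f$ in proportion to that weight.

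**Lemma 4.1** *Let $\|p_k\|\le T$ and $t_*=(MT^{2+\nu})^{-1/(1+\nu)}$. If step $k$ is irregular, then*
$$f(x_k)-f(x_{k+1})\ge m_kt_*/9.$$
*If $M=0$, so that $t_*=\infty$, every step is regular.*

*Proof* Write $m=m_k$. By convexity, $x_k+tp_k\in\Omega$ for $0\le t\le\bar t$. Let $0<h\le\min\{\bar t,t_*\}$. By (4.1), the oscillation of $\varphi''$ on $[0,h]$ is at most $MT^{2+\nu}h^\nu\le1/h$.

Let $Q$ be the quadratic with $Q(0)=0$, $Q'(0)=-m$ and $Q(h)=\varphi(h)$. By Taylor's theorem, $Q''$ is a value of $\varphi''$ on $[0,h]$. Thus $\varphi-Q$ vanishes at $0$ and $h$, and $|(\varphi-Q)''|\le1/h$. It follows that

$$|\varphi(t)-Q(t)|\le\frac{t(h-t)}{2h},\quad 0\le t\le h. \tag{4.3}$$

Suppose first that $\bar t\le t_*$. Take $h=\bar t$, $u=h-h/m$ and $a=-\varphi(h)/h\in[\frac14,\frac34]$. Then
$$\frac{Q(h)-Q(u)}{h-u}=-m+(m-a)\Big(2-\frac1m\Big)\ge m-\frac52.$$
By (4.3), replacing $Q$ with $\varphi$ changes this quotient by at most $\frac12$. So (2.6) holds.

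An irregular step therefore has $\bar t>t_*$. It also has $m>\frac94$, because convexity makes the left side of (2.6) at least $\varphi(\bar t)/\bar t\ge-\frac34$. Take $h=t_*$. Convexity and (2.5) give $\varphi(h)\le-h/4$, so (4.3) yields
$$\varphi(h/2)\le-\frac{mh}4+\frac{\varphi(h)}4+\frac h8\le-\Big(\frac m4-\frac1{16}\Big)h\le-\frac{2mh}9.$$
The point $\bar t/2$ is a convex combination of $h/2$ and $\bar t$, with weight at least $\frac12$ on $h/2$. Since $\varphi(\bar t)<0$, we obtain $\varphi(\bar t/2)\le-mh/9$. ∎

**Lemma 4.2** *The number $N_j$ of iterations in stage $j$ satisfies*
$$N_j\le44\,T_j\sqrt{L\Delta_{r_j}}+14\,\Delta_{r_j}\big(MT_j^{2+\nu}\big)^{1/(1+\nu)}. \tag{4.4}$$

*Proof* Write $r=r_j$, $T=T_j$, $\Delta=\Delta_r$ and $\ell=N_j-1$. Put
$$X=T\sqrt{L\Delta},\qquad Y=9\Delta/t_*.$$
All sums over $k$ below are restricted to $r\le k<r+\ell$. From (2.4), (2.7) and Lemma 4.1,

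$$\sum_kc_{k+1}\le T^2,\qquad\sum_kt_k\le4\Delta,\qquad\sum_{k\text{ irregular}}m_k\le Y. \tag{4.5}$$

Let step $k$ be regular. Then $b_{k+1}=\varphi'(\bar t)$, and convexity, (2.5) and (2.6) give $b_{k+1}\ge\max\{-\frac34,m_k-3\}$. Consequently,

$$m_{k+1}\ge m_k-3+\sigma_{k+1}, \tag{4.6}$$
$$a_k:=c_{k+1}\|g_{k+1}\|^2=m_{k+1}+b_{k+1}\ge\max\{\tfrac14,\,m_k-2\}. \tag{4.7}$$

In particular, $m_k+b_{k+1}\le a_k+2\le9a_k$.

We count the regular steps with $\sigma_{k+1}=1$. We have $y_k=t_k\bar Hp_k$, where $\bar H$ is the mean Hessian on the step and $0\preceq\bar H\preceq LI$. For such a step,
$$\tfrac14\|g_{k+1}\|^2\le\|y_k\|^2\le Lt_k\,y_k^Tp_k=Lt_k(m_k+b_{k+1})\le9Lt_kc_{k+1}\|g_{k+1}\|^2.$$
Hence $1\le6\sqrt{Lt_kc_{k+1}}$. By (4.5) and the Cauchy–Schwarz inequality, there are at most $12X$ such steps.

By (4.6), the increment $m_{k+1}-m_k$ is at least $-2$ on these steps and at least $1$ on the other regular steps. On an irregular step it is at least $1-m_k$. Summing, we find

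$$m_{r+i}\ge1+i-36X-Y,\quad 0\le i\le\ell. \tag{4.8}$$

Write $z_+=\max\{z,0\}$. From (4.5), (4.7) and (3.1) we also have
$$\sum_k(m_k-2)_+\le Y+2L\Delta\sum_kc_{k+1}\le Y+2X^2.$$
By (4.8), the left side is at least $\frac12(\ell-2-36X-Y)_+^2$. Therefore
$$N_j=\ell+1\le3+36X+Y+\sqrt{4X^2+2Y}\le4+38X+\tfrac32Y.$$
Finally, (2.10) and (3.1) give $X\ge1/\sqrt2$, so $4\le6X$. This proves (4.4). ∎

To compare the threshold with the error, define
$$w_j=\frac{T_j\Delta_{r_j}}{R(\Delta_{r_j})},\qquad q_j=\frac{\Delta_{r_{j+1}}}{\Delta_{r_j}}\le1.$$

**Lemma 4.3** (i) *If stage $j$ is fresh, then $q_j^{16}\le4/w_j$.*

(ii) *If stage $j+1$ is not fresh, then*
$$q_j\le\frac1{2\tau^2}+\frac{4\tau}{(\tau-1)w_j}.$$

*Proof* Write $r=r_j$, $k=r_{j+1}$ and $\bar R=R(\Delta_r)$. In this proof $c_k$ and $p_k$ denote the values from Step 2, before any restart at $k$. Thus $P:=\|p_k\|>T_j$.

(i) Redefine $c_r=1/\|g_r\|^2$ and put $S_i=\sum_{l=r}^ic_l$. For $r\le i\le k$, relations (2.1) and (2.4) give
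$$p_i=-\sum_{l=r}^ic_lg_l,\qquad\|p_i\|\le P,\qquad\|p_i\|^2\le4S_i.$$
Let $u$ be the point of $X^*$ nearest to $x_i$, and let $V_i=\sum_{l=r}^{i-1}S_l(\Delta_l-\Delta_{l+1})$. Using convexity, summation by parts and (2.7), we obtain
$$\sum_{l=r}^ic_l\Delta_l\le\sum_{l=r}^ic_l\,g_l^T(x_l-u)=-p_i^T(x_i-u)+\sum_{l=r}^{i-1}t_l\|p_l\|^2\le P\bar R+16V_i.$$
The left side equals $S_i\Delta_i+V_i$. Hence $S_i\Delta_i\le U_i:=P\bar R+15V_i$. For $i<k$ it follows that
$$U_{i+1}=U_i+15S_i\Delta_i\Big(1-\frac{\Delta_{i+1}}{\Delta_i}\Big)\le U_i\Big(1+15\ln\frac{\Delta_i}{\Delta_{i+1}}\Big)\le U_i\Big(\frac{\Delta_i}{\Delta_{i+1}}\Big)^{15}.$$
Since $U_r=P\bar R$, we get
$$\tfrac14P^2\Delta_k\le S_k\Delta_k\le P\bar R\,q_j^{-15}.$$
Thus $q_j^{16}\le4\bar R/(P\Delta_r)\le4/w_j$.

(ii) Here (2.9) holds. Let $S=\sum_{i=r+1}^kc_i$, and let $u$ be the point of $X^*$ nearest to $x_r$. For $r<i\le k$,
$$\Delta_k\le\Delta_i\le g_i^T(x_i-x_r)+g_i^T(x_r-u).$$
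Multiply by $c_i$ and sum. Since $\sum_{i=r+1}^kc_ig_i=p_r-p_k$, this gives
$$S\Delta_k\le\frac{S\Delta_r}{2\tau^2}+(P+\|p_r\|)\bar R.$$
By (2.4) and (2.10), $4S\ge P^2-\|p_r\|^2\ge(P+\|p_r\|)(1-1/\tau)T_j$. Division by $S\Delta_r$ completes the proof. ∎

**Lemma 4.4** *There is a constant $W\ge1$, depending only on $\tau$, such that $w_j\le W$ for all $j$.*

*Proof* Convexity gives $\Delta_k\le\|g_k\|R(\Delta_k)$. Also $q_j^{1-\omega}\le\sqrt{q_j}$. Step 4 therefore implies

$$w_0\le\tau,\qquad w_{j+1}\le\tau\big(\sqrt{q_j}\,w_j+1\big). \tag{4.9}$$

Choose $W_0\ge1$, depending only on $\tau$, such that all $w\ge W_0$ satisfy
$$\tau\Big(w\Big(\frac4w\Big)^{1/32}+1\Big)\le\frac w{2\tau},\qquad
\tau\Big(w\Big(\frac1{2\tau^2}+\frac{4\tau}{(\tau-1)w}\Big)^{1/2}+1\Big)\le w.$$
Let $B\ge2\tau W_0$. We show by induction that $w_j\le2\tau B$ for fresh stages and $w_j\le B$ for the others. This holds for $j=0$.

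If $w_j\le W_0$, then $w_{j+1}\le2\tau W_0\le B$ by (4.9). If $w_j>W_0$, there are three cases.

*Case (i): stage $j$ is fresh.* Lemma 4.3(i) gives $w_{j+1}\le w_j/(2\tau)\le B$.

*Case (ii): neither stage $j$ nor stage $j+1$ is fresh.* Lemma 4.3(ii) gives $w_{j+1}\le w_j\le B$.

*Case (iii): stage $j+1$ is fresh and stage $j$ is not.* By (4.9), $w_{j+1}\le2\tau w_j\le2\tau B$.

Thus we may take $W=4\tau^2W_0$. ∎

We can now prove the main theorem. Let $K(\varepsilon)$ be the number of indices $k$ with $\Delta_k>\varepsilon$.

**Theorem 4.5** *Let Assumptions A and B and (4.2) hold, and put $e_i=2^{-i}\Delta_0$. There is a constant $C$, depending only on $\tau$, such that for $0<\varepsilon<\Delta_0$,*
$$K(\varepsilon)\le C\sum_{i\ge0:\ e_i>\varepsilon}\left[\Big(\frac{L\,R(e_i)^2}{e_i}\Big)^{1/2}+\Big(\frac{M\,R(e_i)^{2+\nu}}{e_i}\Big)^{1/(1+\nu)}\right]. \tag{4.10}$$

*Proof* Each index counted by $K(\varepsilon)$ lies in a stage with $\Delta_{r_j}>\varepsilon$. For this stage, $e_i/2<\Delta_{r_j}\le e_i$ for some $i$ with $e_i>\varepsilon$.

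Fix such an $i$. By Lemma 4.4, all the corresponding stages have $T_j\le2WR(e_i)/e_i$. Their thresholds increase at least geometrically, with ratio $\tau$. By Lemma 4.2, their total length is at most
$$\frac{\tau}{\tau-1}\left[88W\Big(\frac{LR(e_i)^2}{e_i}\Big)^{1/2}+14(2W)^2\Big(\frac{MR(e_i)^{2+\nu}}{e_i}\Big)^{1/(1+\nu)}\right].$$
Summing over $i$ gives (4.10). ∎

**Corollary 4.6** *Let Assumptions A and B hold. Below, $C$ depends only on $\tau$, and $C_\omega$ only on $\tau$ and $\omega$.*

(i) *With $R=\max_{x\in\Omega}\operatorname{dist}(x,X^*)$, we have for all $k\ge1$*
$$f(x_k)-f^*\le C\Big(\frac{LR^2}{k^2}+\frac{MR^{2+\nu}}{k^{1+\nu}}\Big).$$

(ii) *If $\nu=1$ and $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $\Omega$ for some $\mu>0$, then for $0<\varepsilon<\Delta_0$,*
$$K(\varepsilon)\le C\left(\sqrt{\frac L\mu}\,\ln\frac{2\Delta_0}{\varepsilon}+\Big(\frac{M^2\Delta_0}{\mu^3}\Big)^{1/4}\right).$$

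(iii) *If $\nu=1$ and (4.2) holds with $0<\omega<\frac12$, then as $\varepsilon\to0$,*
$$K(\varepsilon)\le(C_\omega+o(1))\,D\sqrt L\,\varepsilon^{\omega-1/2}.$$

*Proof* For (i), take $\omega=0$ and $D=R$. The sums in (4.10) are geometric, so
$$K(\varepsilon)\le C\big[(LR^2/\varepsilon)^{1/2}+(MR^{2+\nu}/\varepsilon)^{1/(1+\nu)}\big].$$
Since $K(\varepsilon)>k$ whenever $\varepsilon<\Delta_k$, the claim follows.

For $\nu=1$, the summand in (4.10) is $D\sqrt L\,e_i^{\omega-1/2}+\sqrt{MD^3}\,e_i^{(3\omega-1)/2}$. In (ii) we take $\omega=\frac12$ and $D=\sqrt{2/\mu}$. The first term is then constant, and the second is summable. In (iii) the first terms form a geometric sum, and the second terms sum to $o(\varepsilon^{\omega-1/2})$. ∎

Part (i) with $\nu=1$ is (1.4). With $\nu=0$ and $M=L$ it gives $O(LR^2/k)$, so the order of steepest descent is retained however quickly the Hessian varies. The constants produced by the proof are large, and we have not optimized them.

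*Remark 4.7 (Optimality).* The terms containing $L$ have the best possible order among dimension-free bounds. The Chebyshev estimate for conjugate gradients is sharp [8]. Thus, for $n>k$, there is a quadratic with spectrum in $[\mu,L]$ on which every method with $x_i\in x_0+\operatorname{span}\{g_0,\dots,g_{i-1}\}$ satisfies
$$\Delta_k\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}\Delta_0,\qquad\kappa=L/\mu.$$
This matches (ii). The same quadratic satisfies (4.2) with $D=\sqrt{2/\mu}\,\Delta_0^{1/2-\omega}$, and the choice $\kappa=4k^2$ matches (i) and (iii). We do not claim that the dependence on $M$ is optimal.

*Remark 4.8 (Function values).* Under Assumptions A and B, an iteration with $\Delta_k>\varepsilon$ uses one gradient and
$$O\big(1+|\ln L|+\ln(LR(\varepsilon)^2/\varepsilon)\big)$$
function values. Indeed, $-\varphi(t)/t$ is nonincreasing, and its slope is at least $-L\|p_k\|^2/2$ while $x_k+tp_k\in\Omega$. So the solutions of (2.5) form an interval of length at least $1/(L\|p_k\|^2)$, contained in $[m_k/(2L\|p_k\|^2),\,4\Delta_k]$. Bracketing and bisection therefore take $O(1+|\ln L|+\ln(4L\Delta_k\|p_k\|^2))$ trials. By Lemma 4.4, $\Delta_k\|p_k\|^2\le W^2R(\varepsilon)^2/\varepsilon$.

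## 5 Superlinear convergence

In this section $f$ need not be convex, and Assumption B is dropped.

**Theorem 5.1** *Let Assumption A hold. Suppose that $x_k\to x^*$, that $f$ is twice continuously differentiable near $x^*$, and that $H=\nabla^2f(x^*)$ is positive definite. Then there is an integer $N$ such that*
$$\lim_{k\to\infty}\frac{f(x_{k+N})-f(x^*)}{f(x_k)-f(x^*)}=0.$$
*In particular, $\|x_k-x^*\|^{1/k}\to0$.*

*Proof* By Theorem 3.2, $g(x^*)=0$. In this proof, let $\Delta_k=f(x_k)-f(x^*)$.

We first show that the gaps between restarts are bounded. Choose a ball about $x^*$ on which $\mu I\preceq\nabla^2f\preceq L'I$, with $\mu>0$. The steplengths $\hat t,\tilde t,\bar t$ are at most $6t_k$, and $t_kp_k\to0$. Hence the corresponding segments shrink to $x^*$. For large $k$, (3.1) also holds with $L'$ and the present $\Delta_k$.

The proofs of Lemmas 4.1–4.3 therefore apply to all late stages, with $X^*=\{x^*\}$, $\nu=0$, $\omega=\frac12$, $D=\sqrt{2/\mu}$, and with $L'$ in place of $L$ and $M$. Start the induction of Lemma 4.4 at a late stage, with $B$ large enough. It shows that $T_j\sqrt{\Delta_{r_j}}$ is bounded. By (4.4), the stage lengths are bounded by some integer $\bar N$. By (2.8), consecutive restarts are at most $n+\bar N$ iterations apart.

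Next we show that

$$\Delta_{r+n}/\Delta_r\to0\quad\text{as } r\to\infty\text{ through the restart indices.} \tag{5.1}$$

Put $\lambda_r=\|x_r-x^*\|$. By compactness, it suffices to consider a subsequence along which $(x_r-x^*)/\lambda_r$ converges to a unit vector $z^0$. Let $z^0,\dots,z^s=0$, with $s\le n$, be the linear conjugate gradient iterates for $\frac12z^THz$. Let $p^i$ be the directions, scaled so that $(Hz^i)^Tp^i=-1$. We claim that, for $0\le i<s$, no restart occurs at $r+1,\dots,r+i$ when $r$ is large, and

$$\frac{x_{r+i}-x^*}{\lambda_r}\to z^i,\qquad\lambda_rp_{r+i}\to p^i,\qquad m_{r+i}\to1. \tag{5.2}$$

This is clear for $i=0$. Assume it for $i$, and consider the line search at $r+i$. By Taylor's theorem, $\tilde t=(2m_{r+i}-1)/\varphi''(\xi)$ for some $\xi\in(0,\hat t)$. Continuity of the Hessian gives
$$\tilde t/\lambda_r^2\to\frac1{(p^i)^THp^i},\qquad\varphi(\tilde t)/\tilde t\to-\tfrac12.$$
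So $\bar t=\tilde t$ for large $r$. The step is regular, since an irregular step has weight greater than $\frac94$. Thus the first limit in (5.2) holds for $i+1$.

Suppose that $i+1<s$, and put $k=r+i+1$. Then $g_k/\lambda_r\to Hz^{i+1}\ne0$. The orthogonality relations of the linear method give $b_k\to0$ and, eventually, $\sigma_k=1$. Hence the values computed in Step 2 satisfy the other two limits in (5.2).

It remains to exclude a restart at $k$, should Step 3 be reached. We have $k-r<n$. As in Proposition 2.1, the inequality $\|p_k\|\le\|p_{k-1}\|+1/\|g_k\|$ is strict in the scaled limit, so (2.8) holds for large $r$. For each possible starting index of the current stage, the left side of (2.9) tends to zero and the right side tends to a positive number. So there is no restart, and the claim is proved.

At the last step we obtain $(x_{r+s}-x^*)/\lambda_r\to0$. Since $\Delta_k$ is decreasing, (5.1) follows. Every interval $[k,k+n+\bar N]$ contains a restart index, so the theorem holds with $N=2n+\bar N$. ∎

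## References

1. Al-Baali, M.: Descent property and global convergence of the Fletcher–Reeves method with inexact line search. IMA J. Numer. Anal. **5**, 121–124 (1985)
2. Chan–Renous-Legoubin, R., Royer, C.W.: A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO J. Comput. Optim. **10**, 100044 (2022)
3. Cohen, A.I.: Rate of convergence of several conjugate gradient algorithms. SIAM J. Numer. Anal. **9**, 248–259 (1972)
4. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
5. Fletcher, R., Reeves, C.M.: Function minimization by conjugate gradients. Comput. J. **7**, 149–154 (1964)
6. Goldstein, A.A.: On steepest descent. SIAM J. Control **3**, 147–151 (1965)
7. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. Math. Program. (2025)
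8. Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. **33**, 181–193 (1979)
9. He, C., Zhang, S.: Heavy-ball method under randomized schedules. arXiv:2609.09743 (2026)
10. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Stand. **49**, 409–436 (1952)
11. Jiang, L., Tang, K., Zhang, Z.: Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878 (2026)
12. Karimi, S., Vavasis, S.: Conjugate gradient with subspace optimization. arXiv:1202.1479 (2012)
13. Karimi, S., Vavasis, S.: Nonlinear conjugate gradient for smooth convex functions. Math. Program. Comput. **16** (2024)
14. Kuruzov, I., Dorofeev, I., Gasnikov, A.: Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727 (2026)
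15. Ma, J., Zhang, J.: A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656 (2026)
16. Marumo, N., Takeda, A.: Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. Math. Program. (2025). (An earlier use, for nonconvex problems, of the idea behind Lemma 4.1: Hessian regularity limits how far a momentum step departs from quadratic behavior.)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
19. Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
20. Neumaier, A., Kimiaei, M., Azmi, B.: Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. Numer. Algorithms (2024)
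21. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241–254 (1977)
22. Tupitsa, N.: CaCuTe meets SESOP: better theory and practice with Lipschitz Hessians. arXiv:2610.06557 (2026)
23. Wolfe, P.: A method of conjugate subgradients for minimizing nondifferentiable functions. Math. Program. Study **3**, 145–173 (1975)
24. Zhang, L., Zhou, W., Li, D.: Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search. Numer. Math. **104**, 561–572 (2006)
25. Zoutendijk, G.: Nonlinear programming, computational methods. In: Abadie, J. (ed.) Integer and Nonlinear Programming, pp. 37–86. North-Holland, Amsterdam (1970)
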